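\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\taum}{\tau_{\mathrm{mem}}}
\newcommand{\taus}{\tau_{\mathrm{syn}}}
\newcommand{\lp}{l_{\mathrm{p}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\title{Deriving the EventProp Gradient from Two Identities\\ for the Remaining Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent networks of leaky integrate-and-fire neurons can be trained with the EventProp algorithm of Wunderlich and Pehle, which differentiates a smooth loss of the spike times and membrane potentials.
Its derivation works out how each spike changes the sensitivities of the state and then cancels these changes with Lagrange multipliers.
We give a short, self-contained proof that computes neither these sensitivities nor the derivative of any spike time.
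Following the classical viewpoint of dynamic programming, we consider the loss that remains to be incurred from a given state.
It satisfies one identity between spikes and another at the threshold, and the rules of EventProp are read off from their partial derivatives.
As in the original derivation, the spikes are finite in number, precede the final time and arise from threshold crossings with non-zero slope.
Coincident spikes are covered if they interact neither through a synapse nor through the voltage loss.
\end{abstract}

\section{Introduction}
Why can an exact gradient be propagated backwards through a discontinuous spike?
Wunderlich and Pehle \cite{WP} showed that the weight gradient of a leaky integrate-and-fire network is obtained by running a second, adjoint network backwards in time and sampling it at the recorded spikes.
The result has a simple structure: at each spike just one adjoint variable jumps.
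In their derivation, this structure appears only at the end, after the terms produced by four different sensitivity jumps have been collected.
We give a proof in which it is visible from the start.

\subsection*{The Remaining Loss}
Let $J$ be the loss still to be incurred, as a function of the current time, the current state and the weights.
Between spikes, $J$ decreases at the rate at which loss is incurred.
When neuron $n$ is at threshold, $J$ equals the cost of the spike plus the value of $J$ after the spike.

\subsection*{Differentiating Along the Threshold}
The second statement holds on the hyperplane $V_n=\vartheta$, where time, weights and all other state variables are independent coordinates.
We may differentiate it with respect to each of them without asking how the spike moves.
The state derivatives show that only one adjoint variable jumps, the time derivative gives the size of that jump, and the weight derivative gives the contribution of the spike to the gradient.
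For this we need $J$ to be smooth, which follows from the implicit function theorem when spikes are isolated and cross the threshold with non-zero slope.

\subsection*{Previous Work}
The theorem proved here is due to \cite{WP}.
Earlier gradient methods for spiking networks include SpikeProp \cite{Bohte} and the adjoint approach of \cite{Kuroe}.
Later work extends the multiplier calculation to further losses \cite{Nowotny} and to delays \cite{Meszaros}, and develops forward sensitivities for stochastic \cite{Holberg} and biophysical \cite{Bio} neurons.

For general hybrid systems, the jumps of the sensitivities are treated in \cite{Galan}.
They can be assembled into a saltation matrix \cite{Kong}, whose transpose gives the adjoint jump \cite{Corner}.
The shortest earlier route known to us is that of Chen, Amos and Nickel \cite[Section 3]{Chen}.
They compute the derivative of the event time, insert it into the chain rule and pass the result to the adjoint method for smooth equations.

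The ideas we use come from optimal control and are not new.
That adjoint variables are gradients of a cost-to-go is a basic principle of dynamic programming, used for computing gradients by Dreyfus \cite{Dreyfus}.
Our time derivative at the threshold is the classical condition on the Hamiltonian at an interior event \cite[Chapter 3]{BH}.
The closest work is that of Pakniyat and Caines \cite{PC}.
Their Theorem 5.3 states the matching conditions for an optimal value function and its time derivative at a switch.
Their Theorem 6.1 shows that the gradient of a hybrid cost-to-go solves an adjoint system with jumps; its proof differentiates the cost integral explicitly using state-transition matrices, with separate cases for the types of switch.
Our contribution is a direct proof for the spiking network, in which all jumps and the weight gradient are obtained from the matching identity itself.
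No result of the works cited above is assumed.

\section{Results}
We fix the model and the assumptions before stating the theorem, which is proved in Section~\ref{sec:methods}.

\subsection{Network Model}
The state $x=(V,I)\in\mathbb{R}^N\times\mathbb{R}^N$ consists of membrane potentials and synaptic currents.
Between spikes it follows the free dynamics
\begin{equation}\label{eq:free}
\taum\dot V=-V+I,\qquad \taus\dot I=-I .
\end{equation}
Neuron $n$ fires when $V_n$ reaches the threshold $\vartheta>0$.
Its potential is then reset to zero and the currents of its targets jump:
\begin{equation}\label{eq:spike}
V^+=V^--\vartheta e_n,\qquad I^+=I^-+W_n .
\end{equation}
Here $-$ and $+$ mark values before and after the spike, $e_n$ is the $n$th unit vector, and $W_n$ is column $n$ of the weight matrix $W=(w_{ji})$, which is arbitrary apart from $w_{nn}=0$.
The initial state is independent of $W$ and below threshold.

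Some neurons may be non-firing readouts, to which no threshold applies.
There may also be input spikes at fixed times in $[0,T)$.
An input spike from source $i$ adds a vector $W_i$ to $I$, and we count these vectors as further columns of $W$.

\subsection{Gradient via the Adjoint Network}
Let $t_1\le\dots\le t_K$ be the spike times and let $n(k)$ be the source of spike $k$.
For smooth functions $\lp$ and $l_V$, the loss is
\begin{equation}\label{eq:loss}
\cL=\lp(t_1,\dots,t_K)+\int_0^T l_V(V(t),t)\,\dd t .
\end{equation}
Each argument of $\lp$ refers to a definite spike, identified by its source and its rank among the spikes of that source.
We differentiate at weights $W^*$ whose trajectory satisfies the following conditions.
\begin{itemize}
\item[(A)] There are finitely many spikes, none occurs at time $T$, and $\dot V_n^-\neq0$ whenever neuron $n$ reaches threshold. Necessarily $\dot V_n^->0$.
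\item[(B)] Coincident spikes, if there are any, are independent: none has a non-zero weight onto a neuron that fires at the same time, and the change in $l_V$ caused by each reset does not depend on the order in which the resets are applied.
\end{itemize}
The derivation in \cite{WP} takes place under (A) with distinct spike times, so that (B) is vacuous.
It ends with a remark on coincident spikes that vary independently, and (B) is our precise reading of that remark.
The condition on $l_V$ holds, for instance, if $l_V$ is a sum of single-neuron terms or depends only on readouts.

The \emph{adjoint network} is solved backwards from $\lambda_V(T)=\lambda_I(T)=0$.
With $'=-\dd/\dd t$, it obeys
\begin{equation}\label{eq:adjfree}
\taum\lambda_V'=-\lambda_V-\frac{\partial l_V}{\partial V},\qquad
\taus\lambda_I'=-\lambda_I+\lambda_V
\end{equation}
between spikes.
When neuron $n=n(k)$ fires, only $(\lambda_V)_n$ jumps, by
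\begin{equation}\label{eq:adjjump}
(\lambda_V^--\lambda_V^+)_n=\frac{1}{\taum\dot V_n^-}
\left[\vartheta(\lambda_V^+)_n+W_n\cdot(\lambda_V^+-\lambda_I)+\frac{\partial\lp}{\partial t_k}+l_V^--l_V^+\right].
\end{equation}
Input spikes cause no jump.
Coincident spikes are processed one at a time, in any order.

\begin{theorem}[EventProp \cite{WP}]
Under {\rm(A)} and {\rm(B)}, the loss is differentiable at $W^*$, and for every recurrent or input weight
\begin{equation}\label{eq:grad}
\frac{\dd\cL}{\dd w_{ji}}=-\taus\sum_{k:\;n(k)=i}(\lambda_I)_j(t_k).
\end{equation}
\end{theorem}

\section{Discussion}
The original derivation uses Lagrange multipliers, the variational equations, differentiation of integrals between moving spike times, integration by parts, the spike-time derivative and four sensitivity jumps.
None of these calculations occurs below.
Compared with the chain-rule and saltation arguments \cite{Chen,Corner}, we need no Jacobian of the event or of the flow, and no prior adjoint theorem for smooth systems.
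The saving comes from treating the time of a spike as a coordinate on the threshold hyperplane.
The implicit function theorem is used only to establish smoothness, and its derivative formula is never needed.

The proof also explains the form of \eqref{eq:grad}.
The quantity $-\taus(\lambda_I)_j(t)$ is the marginal loss caused by adding current to neuron $j$ at time $t$, and raising $w_{ji}$ adds such a current at every spike of $i$.

We make no claim about weights that violate (A), where spikes can appear or disappear.
Two examples at the end of Section~\ref{sec:methods} show that the gradient can fail to exist if either half of (B) is omitted.

\section{Methods}\label{sec:methods}
We first take the spike times to be distinct and leave out input spikes.
Both restrictions are removed at the end.

\subsection{Construction of the Remaining Loss}\label{sec:J}
From now on, $t_k$ denotes the spike times at $W^*$, with $t_0=0$ and $t_{K+1}=T$, and $c_k$ is the constant $\partial\lp/\partial t_k$ evaluated at these times.
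\emph{Arc $k$} is the curve $(t,x(t))$, $t_k\le t\le t_{k+1}$, of the trajectory at $W^*$, with one-sided limits at its ends.
Let $\phi_s$, $s\in\mathbb{R}$, be the linear flow of \eqref{eq:free}, and let $a_k=(-\vartheta e_{n(k)},W_{n(k)})$ be the jump \eqref{eq:spike}.
We regard $l_V$ as a function of $(x,t)$.

For $(t,x)$ near arc $k-1$, let $\sigma_k(t,x)$ be the time $s$ near $t_k$ at which the free trajectory $s\mapsto\phi_{s-t}x$ has $V_{n(k)}=\vartheta$; we allow $s<t$.
This equation involves $(t,x)$ only through $\phi_{-t}x$, which is constant on the arc.
By (A) and the implicit function theorem, $\sigma_k$ is therefore locally unique, smooth near the whole closed arc, and constant along free trajectories.
Define
\begin{equation}\label{eq:J}
\begin{aligned}
J_K(t,x,W)&=\int_t^T l_V(\phi_{s-t}x,s)\,\dd s,\\
J_{k-1}(t,x,W)&=\int_t^{\sigma} l_V(\phi_{s-t}x,s)\,\dd s+c_k\sigma+J_k(\sigma,\phi_{\sigma-t}x+a_k,W),
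\qquad\sigma=\sigma_k(t,x).
\end{aligned}
\end{equation}
By downward induction, $J_k$ is smooth for $(t,x)$ near arc $k$ and $W$ near $W^*$.

Starting from $(0,x(0))$, flow to $\sigma_1$, add $a_1$, flow to $\sigma_2$, and so on.
This produces smooth times $t_k(W)$, which for $W$ near $W^*$ remain ordered and are the actual spike times.
Indeed, on each arc all potentials of firing neurons stay below $\vartheta$ by a margin, except that the neuron about to fire approaches $\vartheta$ with positive slope on a short final stretch.
Both properties survive a small perturbation, so no other crossing occurs.
Hence
\[
\cL(W)-J_0(0,x(0),W)=\lp\big(t_1(W),\dots,t_K(W)\big)-\sum_k c_k\,t_k(W).
\]
By the choice of $c_k$, the right side has zero gradient at $W^*$.
It thus suffices to differentiate $J_0$.

\subsection{Derivation of the Gradient}\label{sec:derivation}
Let $D=\partial_t+\taum^{-1}(I-V)\cdot\partial_V-\taus^{-1}I\cdot\partial_I$ be the derivative along the free dynamics.
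When $(t,x)$ moves along a free trajectory, only the lower limit of integration in \eqref{eq:J} changes.
When $(t,x)$ is near the end of arc $k-1$ and neuron $n=n(k)$ is already at threshold, we have $\sigma_k=t$.
These observations give the two identities
\begin{align}
DJ_k&=-l_V,\tag{F}\label{eq:F}\\
J_{k-1}(t,V,I,W)&=c_kt+J_k(t,\,V-\vartheta e_n,\,I+W_n,\,W)\qquad\text{if }V_n=\vartheta.\tag{S}\label{eq:S}
\end{align}
Along arc $k$ and at $W=W^*$, \emph{define}
\[
\lambda_V=-\taum^{-1}\,\partial_VJ_k,\qquad
\lambda_I=-\taus^{-1}\,\partial_IJ_k,\qquad
g=\partial_{w_{ji}}J_k .
\]
All three vanish at time $T$, because $J_K(T,\cdot,\cdot)=0$, and $g(0)=\dd\cL/\dd w_{ji}$.

\paragraph{Between Spikes}
Differentiating \eqref{eq:F} with respect to $V$, $I$ and $w_{ji}$ gives, in turn,
\[
-\taum\dot\lambda_V+\lambda_V=-\frac{\partial l_V}{\partial V},\qquad
-\taus\dot\lambda_I-\lambda_V+\lambda_I=0,\qquad
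\dot g=0 .
\]
The first two equations are \eqref{eq:adjfree}.

\paragraph{At a Spike}
Differentiating \eqref{eq:S} with respect to $I$ and to $V_m$, $m\ne n$, shows that $\lambda_I$ and $(\lambda_V)_m$ do not jump.
Differentiating it with respect to $w_{ji}$ gives
\begin{equation}\label{eq:g}
g^-=g^+-\taus\,\delta_{in}\,(\lambda_I)_j .
\end{equation}
Differentiating it with respect to $t$ gives $\partial_tJ_{k-1}=c_k+\partial_tJ_k$.
On either arc, \eqref{eq:F} says that $\partial_tJ=\lambda_V\cdot(I-V)-\lambda_I\cdot I-l_V$.
Substituting this on both sides and using \eqref{eq:spike}, we obtain
\[
(\lambda_V^--\lambda_V^+)\cdot(I^--V^-)=\vartheta(\lambda_V^+)_n+W_n\cdot(\lambda_V^+-\lambda_I)+c_k+l_V^--l_V^+ .
\]
Only component $n$ contributes on the left, and $(I^--V^-)_n=\taum\dot V_n^-$.
This is \eqref{eq:adjjump}.

\paragraph{Summary}
The functions $\lambda_V,\lambda_I$ satisfy the terminal condition, the differential equations and the jumps of the adjoint network, so they are its unique solution.
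The function $g$ is constant on each arc and zero on the last one.
Summing \eqref{eq:g} over the spikes gives \eqref{eq:grad}.

\paragraph{Fixed Input Spikes}
For an input spike, use $\sigma_k\equiv t_k$ and $a_k=(0,W_{n(k)})$ in \eqref{eq:J}.
Then \eqref{eq:S} holds without the reset, at $t=t_k$ and with no restriction on $V$.
We may now differentiate with respect to every state variable, so no adjoint variable jumps, while \eqref{eq:g} is unchanged.

An additional smooth loss term $u(V(t_*))$, sampled at a fixed time $t_*$ without a spike, is treated in the same way.
There the identity reads $J^-=u(V)+J^+$, which gives $\lambda_V^-=\lambda_V^+-\taum^{-1}\partial_Vu$.

\paragraph{Coincident Spikes}
List the spikes at $W^*$ in any order $\pi$ compatible with their times, separating coincident spikes by arcs of length zero.
By (B), the slope $\dot V_n^->0$ of a firing neuron does not depend on $\pi$.
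The construction \eqref{eq:J} therefore yields smooth times $t_k^\pi(W)$, which need not remain ordered, and a smooth loss $\cL^\pi(W)$, in which the integrals are oriented.
We have $\cL^\pi(W^*)=\cL(W^*)$, and Section~\ref{sec:derivation} gives the gradient of $\cL^\pi$ at $W^*$ as \eqref{eq:grad}.

This gradient does not depend on $\pi$.
The only adjoint variables entering the jump \eqref{eq:adjjump} of neuron $n$ are $\lambda_I$, $(\lambda_V)_n$ and those $(\lambda_V)_m$ with $w_{mn}\neq0$.
By (B), no other jump at the same time alters them, and $l_V^--l_V^+$ is also independent of the order.

Finally, each $W$ near $W^*$ has $\cL(W)=\cL^\pi(W)$ for some $\pi$.
To see this, take a short window around each spike time of the trajectory at $W^*$.
Inductively, the perturbed state enters the window close to the unperturbed one.
Neurons that are not due to fire stay below threshold by a margin.
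Those that are due keep a slope bounded away from zero until they fire, since by (B) the weights they receive in the window are close to zero.
Each of them thus fires close to its original time and then remains far below threshold for the rest of the window.
So the same spikes occur in some order $\pi$, and local uniqueness of the $\sigma_k$ identifies their times with $t_k^\pi(W)$.
The finitely many functions $\cL^\pi$ have the same value and gradient at $W^*$, so $\cL$ is differentiable there with that gradient.
This completes the proof of the theorem.\qed

\paragraph{Examples Without Independence}
Drive two unconnected neurons from rest by one input spike at time $0$, with weights $w_1$ and $w_2$.
Choose $w_1^*=w_2^*$ so that both cross the threshold with positive slope, and choose $T$ shortly afterwards.
Let $s_1,s_2$ be their spike times and $\kappa$ the potential evoked by a unit input.
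Then
\[
V_m(t)=w_m\kappa(t)-\vartheta e^{-(t-s_m)/\taum}\mathbf{1}_{t>s_m},\qquad w_m\kappa(s_m)=\vartheta,
\]
and $\dd s_1/\dd w_1<0$.
For $l_V=V_1V_2$ and $\lp=0$, the loss is a smooth function plus $\tfrac12\vartheta^2\taum e^{-|s_1-s_2|/\taum}$, so it is not differentiable at $W^*$.
Alternatively, take $\cL=s_2$ and add a small positive weight from neuron $1$ to neuron $2$.
Lowering $w_1$ leaves $s_2$ unchanged, whereas raising $w_1$ advances it to first order, so again there is no gradient.
Each example violates exactly one half of (B).

\end{document}
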